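# Quickest Change Detection with Closed-Form Scores Needs $d^{\Theta(\sqrt\kappa)}$ Reference Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-integrated score CUSUM (DI-SCUSUM) detects a change using closed-form scores of two reference samples. Its guarantees assume that the stream is resampled from those references, and its advantage on anisotropic Gaussians was shown with population scores. We determine what closed-form scores can achieve on fresh observations, for a Gaussian mean shift in dimension $d$ with $N$ references per regime. We consider a class of increments that contains every weighted sum of Hyvärinen scores and of inner products of vector scores, at arbitrary diffusion times and with $o(d)$ noise draws. When $d^k\ll N\ll d^{k+1}$, the best detection rate in this class is exactly that of $2k$ conjugate-gradient steps toward the likelihood-ratio direction. At condition number $\kappa$, a fixed fraction of the Kullback–Leibler (KL) rate therefore requires $d^{\Theta(\sqrt\kappa)}$ references, and we find the exact exponent. DI-SCUSUM itself does no better than one step whenever $N=e^{o(d)}$. Its efficiency can thus be as low as $4\kappa/(1+\kappa)^2$, the worst-case loss of the single-scale method it was designed to improve.

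## 1 Introduction

Quickest change detection (QCD) trades detection delay against false alarms. With known distributions, the optimal delay at average run length $\gamma$ is asymptotic to $\log\gamma$ divided by the KL divergence (Lorden, 1971). Adibi, Maleki, Kulkarni, and Poor (2026) study the case where only pre- and post-change samples are available. Their detector, DI-SCUSUM, integrates closed-form Hyvärinen scores of the smoothed samples over diffusion time. For a Gaussian shift $\delta$ with covariance $\Sigma$, integrating *population* scores recovers the optimal direction $\Sigma^{-1}\delta$, whereas single-scale SCUSUM uses $\Sigma^{-2}\delta$.

We ask how many references are needed before this gain appears on fresh data, and how far reweighting the diffusion times can reduce that number. Fitting the two Gaussians directly succeeds once $N\gg d$. Closed-form scores turn out to need far more.

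**Related Work.** SCUSUM (Wu et al., 2023) and its matrix-weighted extension (Moushegian et al., 2025) are analyzed with known scores. The lower bounds of Xun and Price (2026) count score queries for sampling rather than reference samples. Biroli and Mézard (2024) describe Gaussian kernel density estimates with exponentially many samples, where the log-density has order $d$. Detection depends on a difference of order one between two such terms.

Radial kernels are known to linearize in high dimension (El Karoui, 2010; Ramdas et al., 2015). Larger polynomial sample sizes reveal higher-degree targets in kernel regression (Ghorbani et al., 2021) and higher moments in kernel tests (Yan and Zhang, 2022). These are the closest results we know. They concern specific estimators, while our bound allows arbitrary data-dependent coefficients. Our target is also linear throughout: what grows with $N$ is its degree in $\Sigma$.

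We borrow several ideas. Rotations that fix a Krylov space come from lower bounds for linear equations (Nemirovsky, 1992), and the extremal spectrum is due to Greenbaum (1979). Bickel and Levina (2004) use the Kantorovich ratio in classification. Kong and Valiant (2018) use polynomial approximations of $\Sigma^{-1}$ in estimation.

**Contributions.** We prove: (1) A delay lower bound for all increments in the class above, even when they are tuned with knowledge of both distributions. (2) A matching training-free stopping rule that uses $k+1$ diffusion times. (3) The exact worst-case exponent of $d$ needed for any prescribed efficiency. (4) An exponential sample-size lower bound for DI-SCUSUM to improve on the nearest-centroid rate.

## 2 Methodology

### 2.1 Change Model and Detection Rate

Let $P_\infty=\mathcal N(0,\Sigma)$ and $P_1=\mathcal N(\delta,\Sigma)$ on $\mathbb R^d$, and let
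$$I=\operatorname{KL}(P_1\|P_\infty)=\tfrac12\delta^\top\Sigma^{-1}\delta .$$
The covariance has fixed distinct eigenvalues $\sigma_1,\dots,\sigma_\ell>0$, with eigenspaces $E_a$ of dimensions $d_a\asymp d$. We write $x_a$ for the component of $x$ in $E_a$. The norms $\|\delta_a\|>0$ are fixed, so $I$ does not depend on $d$.

The reference sets $\mathcal U=\{u_j\}_{j\le N}$ and $\mathcal V=\{v_j\}_{j\le N}$ are i.i.d. samples from $P_\infty$ and $P_1$, independent of each other and of the stream. We list them together as $\mathcal R=(r_1,\dots,r_{2N})$. The expectations $\mathbb E_\infty$ and $\mathbb E_1$ are over one fresh observation and its auxiliary draws, conditional on $\mathcal R$.

Define the *rate* of an increment $z$ by
$$\mathcal I(z)=\sup\big\{\mathbb E_1[\lambda z+b]:\ \lambda\ge0,\ b\in\mathbb R,\ \mathbb E_\infty e^{\lambda z+b}\le1\big\}.$$
The multiplier and intercept may depend on $\mathcal R$.

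This rate governs the first-order delay. Under standard renewal conditions, CUSUM with increments $\zeta=\lambda z+b$ and Cramér root $\vartheta$ has delay $\log\gamma/(\vartheta\,\mathbb E_1\zeta)+O(1)$ at average run length $\gamma$ (see Adibi et al., 2026, Theorems 1 and 2). By definition, $\vartheta\,\mathbb E_1\zeta\le\mathcal I(z)$. Conversely, suppose $\mathbb E_\infty e^\zeta\le1$ and $\mathbb E_1\zeta>0$. Then threshold $\log\gamma$ gives average run length at least $\gamma$ and delay $(1+o(1))\log\gamma/\mathbb E_1\zeta$ (Lorden, 1971; Wu et al., 2023). We call $\mathcal I(z)/I$ the *efficiency*. All further limits are as $d\to\infty$.

For $n\ge0$, let $\mathcal K_n=\operatorname{span}\{\delta,\Sigma\delta,\dots,\Sigma^{n-1}\delta\}$ and
$$I_n=\max_{w\in\mathcal K_n}\big(w^\top\delta-\tfrac12w^\top\Sigma w\big).$$
The maximizer $w_n$ is the $n$th conjugate-gradient iterate for $\Sigma w=\delta$. It satisfies
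$$\delta-\Sigma w_n\perp\mathcal K_n,\qquad I_n=\tfrac12w_n^\top\Sigma w_n. \tag{1}$$
Thus $I_0=0$, and $I_n=I$ for $n\ge\ell$. The value $I_1=\|\delta\|^4/(2\delta^\top\Sigma\delta)$ is the rate of the nearest-centroid statistic $\delta^\top X$.

### 2.2 Closed-Form Scores and Pairwise Increments

For a reference set $\mathcal A$, let $\widehat p_{\mathcal A,h}$ be its empirical measure convolved with $\mathcal N(0,2h\,\mathrm{Id})$. Put $s=1/(2h)$, and let $\omega_j(y)\propto e^{-s\|y-r_j\|^2/2}$ be probability weights on $\mathcal A$. The vector score is
$$\nabla\log\widehat p_{\mathcal A,h}(y)=s\sum_j\omega_j(r_j-y).$$
The Hyvärinen score $S_H=\frac12\|\nabla\log p\|^2+\Delta\log p$ is
$$S_H(y;\widehat p_{\mathcal A,h})=\frac{s^2}2\sum_j\omega_j\|y-r_j\|^2+\frac{s^2}4\sum_{i,j}\omega_i\omega_j\|r_i-r_j\|^2-ds. \tag{2}$$
This expression is nonlinear in the distances from $y$, but affine in the squared distances between references. Our class keeps only that property.

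With each observation $X$, draw independent standard Gaussian vectors $W=(W_1,\dots,W_M)$ and an independent auxiliary variable $U$. The *profile* of $X$ is
$$\mathcal D=\Big(U,\ W,\ \big(\|X-r_j\|^2\big)_j,\ \big(W_i^\top(X-r_j)\big)_{i,j}\Big).$$
A *pairwise increment with $M$ noise draws* is a statistic
$$z=Q_0(\mathcal D)+\sum_{i,j\le2N}Q_{ij}(\mathcal D)\,\|r_i-r_j\|^2. \tag{3}$$
The measurable functions $Q_0,Q_{ij}$ are arbitrary and may depend on $d$, $N$, $\Sigma$ and $\delta$.

The profile determines the distance from every point of $X+\operatorname{span}(W)$ to every reference. By (2), the class therefore contains all weighted sums and integrals of Hyvärinen scores at such points. The diffusion times and weights may be random or adaptive, and the weights may be signed. This covers one-draw DI-SCUSUM, its Monte Carlo averages, and quadrature with antithetic noise. The class also contains kernel-density and nearest-neighbor increments and, by polarization, inner products of vector scores.

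### 2.3 A Conjugate-Gradient Stopping Rule

If $\mathcal A$ is drawn from $\mathcal N(\theta,\Sigma)$, the rescaled score
$$m_{\mathcal A}(s)=s^{-1}\nabla\log\widehat p_{\mathcal A,1/(2s)}(X)$$
estimates $(\mathrm{Id}+s\Sigma)^{-1}(\theta-X)$. The estimate is reliable for $s$ of order $d^{-1/2}$, so we extrapolate from the nodes $s_i=i/\sqrt d$.

For a polynomial $\pi(\sigma)=\sum_{j\le q}\pi^{(j)}\sigma^j$ of degree $q$, solve
$$\sum_{i=1}^{q+1}c_i(-s_i)^j=\pi^{(j)},\qquad 0\le j\le q,$$
and put $m_{\mathcal A}[\pi]=\sum_ic_i\,m_{\mathcal A}(s_i)$.

Now let $\deg\pi\le2k-1$, and write $\pi=\pi_0+\sigma^k\pi_1$ with $\deg\pi_0,\deg\pi_1<k$. Split $\mathcal U$ into halves $\mathcal U'$ and $\mathcal U''$, and define
$$z^\pi=\sum_{l=0}^1\big\langle m_{\mathcal U'}[\pi_l]-m_{\mathcal V}[\pi_l],\ m_{\mathcal U''}[\sigma^{lk}]\big\rangle. \tag{4}$$
This is a pairwise increment with $M=0$. The stopping rule runs CUSUM on a calibrated version of $[z^\pi]_K$, where $[\,\cdot\,]_K$ denotes clipping to $[-K,K]$.

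### 2.4 Sequential Guarantees

The first theorem limits every pairwise increment. It also allows a fixed number of them to be combined and monotonically transformed after the references are seen.

**Theorem 1 (Delay lower bound).** *Fix integers $k\ge0$ and $L\ge1$. Suppose $N=o(d^{k+1})$ and $M=o(d)$. Let $z=(z_1,\dots,z_L)$ be pairwise increments with $M$ noise draws. Then*
$$\sup_{c\in\mathbb R^L}\ \sup_{\varphi\ \mathrm{nondecreasing}}\ \mathcal I\big(\varphi(c^\top z)\big)\le I_{2k}+o_P(1).$$

Appendices A.2–A.4 give the proof. They show that these increments cannot distinguish $P_1$ from $\mathcal N(\Sigma w_{2k},\Sigma)$, whose KL divergence from $P_\infty$ is only $I_{2k}$. The next theorem shows that the bound is attained.

**Theorem 2 (Matching rate).** *Fix $k\ge1$ and a polynomial $\pi$ of degree at most $2k-1$, and put $w=\pi(\Sigma)\delta$. If $N/d^k\to\infty$ and $K\to\infty$ slowly enough, then*
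$$\mathcal I([z^\pi]_K)\ge w^\top\delta-\tfrac12w^\top\Sigma w-o_P(1).$$
*In particular, the rate $I_{2k}$ is attained. If $\deg\pi<k$, a signed sum of $k$ Hyvärinen-score differences at $X$ can replace $z^\pi$.*

A proof is given in Appendix A.5. Together, the theorems show that each factor of $d$ in the sample size buys exactly two conjugate-gradient steps. For $\kappa>1$, define
$$e_n(\kappa)=\tanh^2\!\Big(n\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big).$$

**Corollary 1 (Exact sample exponent).** *Consider all models with spectrum in a given interval $[\sigma_-,\kappa\sigma_-]$. The minimum of $I_n/I$ over these models is $e_n(\kappa)$. For a target efficiency $\varrho\in(0,1)$, let*
$$k_\star=\left\lceil\frac{\operatorname{artanh}\sqrt\varrho}{2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}\right\rceil .$$
*If $N\gg d^{k_\star}$, rule (4) has efficiency at least $\varrho-o_P(1)$ in every such model, with a polynomial that depends only on the interval and $k_\star$. If $N=o(d^{k_\star})$, there is a model in which the efficiency of every increment in Theorem 1 is at most $\varrho'+o_P(1)$, for some $\varrho'<\varrho$.*

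Appendix A.6 gives the proof. As $\kappa\to\infty$, we have $k_\star\sim\frac14\sqrt\kappa\operatorname{artanh}\sqrt\varrho$. At the value $\kappa=100$ used by Adibi et al. (2026), the optimal worst-case efficiencies are:

| $k$, where $d^k\ll N\ll d^{k+1}$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $e_{2k}(100)$ | 0 | 14.5% | 44.3% | 69.7% | 85.1% | 93.0% |

## 3 Limits of Diffusion Integration

Rule (4) relies on large weights of both signs. We now show that the weights prescribed by diffusion integration behave much worse. With base scale $\varepsilon>0$, DI-SCUSUM estimates
$$g(x)=2\int_\varepsilon^\infty\mathbb E_W\big[S_H(x+\sqrt{2h}\,W;\widehat p_{\mathcal U,h})-S_H(x+\sqrt{2h}\,W;\widehat p_{\mathcal V,h})\big]\,dh .$$

**Theorem 3 (Exponential barrier).** *Suppose $\log N=o(d)$, and let $\varepsilon=\varepsilon_d>0$ be any deterministic sequence. If $z$ is integrable and $\mathbb E[z\mid X,\mathcal R]$ is a positive constant multiple of $g(X)$, then*
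$$\mathcal I(z)\le I_1+o_P(1).$$
*The same bound holds for the kernel-density increment $\log(\widehat p_{\mathcal V,\varepsilon}/\widehat p_{\mathcal U,\varepsilon})(X)$.*

A proof is given in Appendix A.7. The theorem covers every positive time-sampling density, any number of Monte Carlo draws, and exact Rao–Blackwellization.

**Remark 1 (Anisotropic Gaussian comparison).** The worst case of $I_1/I$ is $e_1(\kappa)=4\kappa/(1+\kappa)^2$. By Kantorovich's inequality, this is also the worst-case efficiency of SCUSUM with population scores. For example, take eigenvalues $0.1$ and $10$ with $\|\delta_1\|=\|\delta_2\|=1$. Then $I=I_2=5.05$ and $I_1\approx0.198$. For every subexponential $N$, DI-SCUSUM asymptotically has at least $25.5$ times the optimal first-order delay. Rule (4) is asymptotically optimal in this example once $N\gg d$.

**Comparison Scope.** These results do not contradict the guarantees of Adibi et al. (2026), which concern streams drawn from the empirical measures. We treat calibration as exact and let $\gamma\to\infty$ before $d\to\infty$. Finite quadrature with $o(d)$ noise draws falls under Theorem 1 but not Theorem 3. Neither theorem covers exact noise averaging combined with arbitrary weights. For sums of Hyvärinen scores alone and $d^k\ll N\ll d^{k+1}$, we locate the best rate between $I_k$ and $I_{2k}$. This gives the order $\sqrt\kappa$ of their exponent but not its constant.

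## References

Adibi, A., Maleki, M., Kulkarni, S., and Poor, H. V. (2026). Quickest change detection with diffusion-integrated scores. arXiv:2610.12200.

Bickel, P. J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, "naive Bayes", and some alternatives when there are many more variables than observations. *Bernoulli*, 10.

Biroli, G. and Mézard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

El Karoui, N. (2010). The spectrum of kernel random matrices. *Annals of Statistics*, 38.

Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49.

Greenbaum, A. (1979). Comparison of splittings used with the conjugate gradient algorithm. *Numerische Mathematik*, 33.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

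Kong, X., Brekelmans, R., and Ver Steeg, G. (2023). Information-theoretic diffusion. *ICLR*.

Lorden, G. (1971). Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics*, 42.

Moushegian, S., Banerjee, T., and Tarokh, V. (2025). Diffusion-based hypothesis testing and change-point detection. arXiv:2506.16089.

Nemirovsky, A. S. (1992). Information-based complexity of linear operator equations. *Journal of Complexity*, 8.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173.

Ramdas, A., Reddi, S. J., Póczos, B., Singh, A., and Wasserman, L. (2015). Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655.

Wu, S., Diao, E., Banerjee, T., Ding, J., and Tarokh, V. (2023). Quickest change detection for unnormalized statistical models. arXiv:2302.00250.

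Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

Yan, J. and Zhang, X. (2022). Kernel two-sample tests in high dimension: Interplay between moment discrepancy and dimension-and-sample orders. arXiv:2201.00073.

# Supplementary Materials

## A Proofs

### A.1 Two Change-of-Measure Bounds

Constants $C$ do not depend on $d$ or $N$. A *block rotation* is an orthogonal map that preserves every $E_a$. Write $\mathbb E_{[\theta]}$ for expectation given $\mathcal R$ when $X\sim\mathcal N(\theta,\Sigma)$. The Donsker–Varadhan inequality gives
$$\mathbb E_{[\theta]}\zeta\le\tfrac12\theta^\top\Sigma^{-1}\theta+\log\mathbb E_\infty e^\zeta. \tag{5}$$
If $\mathbb E_\infty e^\zeta\le1$, Cauchy–Schwarz gives $\mathbb E_1e^{\zeta/2}\le e^I$. Since $t^+\le e^{t/2}$, it follows that
$$\mathbb E_1(\zeta-K)^+\le e^{I-K/2}\qquad(K\ge0). \tag{6}$$

### A.2 A Rotation That Preserves Conditional Means

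If $2k\ge\ell$, Theorem 1 follows from (5). We therefore assume $2k<\ell$ and $N=o(d^{k+1})$ in Appendices A.2–A.4.

Put $e=\delta-\Sigma w_{2k}$ and $\eta_a=\delta_a^\top e_a$. The numbers $\eta_a$ do not depend on $d$, and $e_a=\eta_a\delta_a/\|\delta_a\|^2$. By (1),
$$\sum_a\eta_a\sigma_a^j=0\qquad(0\le j<2k). \tag{7}$$

In this subsection and the next, fix a deterministic $x$ such that
$$\|x_a\|^2\asymp d,\qquad |x_a^\top\delta_a|\le d^{1/4}\qquad\text{for all }a. \tag{8}$$
We use only (7), (8), $d_a\asymp d$ and $\|\delta_a\|\asymp1$. All estimates are uniform under these conditions.

Let $F_a=\operatorname{span}\{x_a,\delta_a\}$ and $F=\bigoplus_aF_a$. For $\tau\in[0,1]$, rotate each $\delta_a$ continuously within the plane $F_a$ to obtain $\delta(\tau)$ with
$$\|\delta_a(\tau)\|=\|\delta_a\|,\qquad x_a^\top\delta_a(\tau)=x_a^\top\delta_a-\tau\eta_a.$$
A dot denotes $\partial_\tau$. By (8), $\|\dot\delta\|=O(d^{-1/2})$.

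Under $\mathbb P^\tau$, draw $\mathcal U$ as before and draw $\mathcal V$ from $\mathcal N(\delta(\tau),\Sigma)$. Define
$$A_j=x^\top r_j,\qquad B_j=\tfrac12\|r_j\|^2,\qquad \mathsf D=(A_j,B_j)_{j\le2N},\qquad \mu_j^\tau=\mathbb E^\tau[r_j\mid A_j,B_j].$$
By symmetry, $\mu_j^\tau\in F$.

**Lemma 1.** *The laws of $\mathsf D$ under $\mathbb P^0$ and $\mathbb P^1$ are at total variation distance $o(1)$. There is also a deterministic orthogonal map $O$ with $Ox=x$, $OF=F$ and $\|O-\mathrm{Id}\|\le Cd^{-1/2}$ such that, as functions of $\mathsf D$,*
$$\sum_j\|O^\top\mu_j^1-\mu_j^0\|^2=o_P(1).$$

*Proof.* *The rotation.* Let $Y_\tau$ be the matrix with columns $\Sigma^qx/\sqrt d$ for $0\le q\le k$ and $\Sigma^q\delta(\tau)$ for $0\le q<k$. By (7), $Y_\tau^\top Y_\tau$ is constant in $\tau$. Its two diagonal blocks are uniformly positive definite by the Vandermonde determinant, since $\ell>k$. Its off-diagonal block is $O(d^{-1/4})$. Hence $Y^+=(Y^\top Y)^{-1}Y^\top$ is bounded. Set
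$$\Omega_\tau=\dot YY^+-(Y^+)^\top\dot Y^\top(\mathrm{Id}-YY^+).$$
Then $\Omega Y=\dot Y$, $\|\Omega\|\le Cd^{-1/2}$, and
$$\Omega+\Omega^\top=(Y^+)^\top(Y^\top\dot Y+\dot Y^\top Y)Y^+=0.$$
The solution of $\dot O_\tau=\Omega_\tau O_\tau$ with $O_0=\mathrm{Id}$ is therefore orthogonal, preserves $F$, and satisfies $O_\tau Y_0=Y_\tau$. Take $O=O_1$.

*Fourier multipliers.* Consider one reference $r\sim\mathcal N(\delta(\tau),\Sigma)$. Let $p_\tau$ be the density of its pair $(A,B)$. Its support does not depend on $\tau$, and it is smooth in $\tau$. With $H=(\mathrm{Id}-\mathrm i\beta\Sigma)^{-1}$, Gaussian integration gives
$$\phi_\tau:=\mathbb E^\tau e^{\mathrm i\alpha A+\mathrm i\beta B}=\prod_a(1-\mathrm i\beta\sigma_a)^{-d_a/2}\exp\frac{-\alpha^2\sigma_a\|x_a\|^2/2+\mathrm i\alpha x_a^\top\delta_a(\tau)+\mathrm i\beta\|\delta_a\|^2/2}{1-\mathrm i\beta\sigma_a}$$
and
$$\mathbb E^\tau[r\,e^{\mathrm i\alpha A+\mathrm i\beta B}]=H\big(\delta(\tau)+\mathrm i\alpha\Sigma x\big)\phi_\tau. \tag{9}$$

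Say that a multiplier has *size* $\epsilon$ if it is a sum of boundedly many terms
$$c\,(\mathrm i\alpha)^l(\mathrm i\beta)^q\prod_a(1-\mathrm i\beta\sigma_a)^{-j_a},\qquad \|c\|\,d^{-(l+q)/2}\le C\epsilon .$$
Here the exponents are bounded nonnegative integers, and $c$ is a scalar or a vector. We claim that if an integrable function $\psi$ has Fourier transform equal to $\phi_\tau$ times a multiplier of size $\epsilon$, then
$$\|\psi/p_\tau\|_{L^4(p_\tau)}\le C\epsilon. \tag{10}$$

To prove this, let $y$ be the component of $r$ in $F$. Then $A=x^\top y$ and $B=\frac12\|y\|^2+\sum_a\sigma_aG_a$. The variables $y,G_1,\dots,G_\ell$ are independent, and $G_a$ has the gamma density $f_{m_a}$ of shape $m_a=(d_a-2)/2$. For fixed $j,q,b$,
$$\|f^{(q)}_{m+j}/f_m\|_{L^b(f_m)}=O(m^{-q/2}). \tag{11}$$
Indeed, in every fixed moment, $f_{m+j}/f_m$ is $O(1)$ and the first derivative of $\log f_{m+j}$ is $O(m^{-1/2})$. Its $i$th derivative is $O(m^{1-i})=O(m^{-i/2})$ for $i\ge2$. Faà di Bruno's formula and Hölder's inequality then give (11).

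Put $y_0=x^\top y/\|x\|$. The vector fields
$$\partial_B=\sigma_1^{-1}\partial_{G_1},\qquad \partial_A=\|x\|^{-1}(\partial_{y_0}-y_0\partial_B)$$
are divergence-free. They multiply $e^{\mathrm i\alpha A+\mathrm i\beta B}$ by $\mathrm i\beta$ and $\mathrm i\alpha$, respectively. Let $\chi$ be the joint density of $(y,G)$, and let $\widetilde\chi$ be the same density with shapes $m_a+j_a$. Changing the shapes multiplies $\phi_\tau$ by $\prod_a(1-\mathrm i\beta\sigma_a)^{-j_a}$.

For a single term of the multiplier, integration by parts and Fourier uniqueness now give
$$\psi/p_\tau=c\,\mathbb E^\tau\big[\chi^{-1}(-\partial_A)^l(-\partial_B)^q\widetilde\chi\ \big|\ A,B\big].$$
There are no boundary terms for large $d$. The integrand is $\|x\|^{-l}$ times a finite sum. Each summand is a polynomial in $y$ with bounded coefficients, multiplied by gamma ratios that carry at least $q$ derivatives. Thus (11) proves (10).

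*Derivatives along the path.* Put $\epsilon=d^{-(k+1)/2}$. By (7),
$$\frac{\dot\phi_\tau}{\phi_\tau}=-\mathrm i\alpha\sum_a\frac{\eta_a}{1-\mathrm i\beta\sigma_a}=-\mathrm i\alpha(\mathrm i\beta)^k\sum_a\frac{\eta_a\sigma_a^k}{1-\mathrm i\beta\sigma_a}.$$
This multiplier has size $\epsilon$, so $\|\dot p_\tau/p_\tau\|_{L^4(p_\tau)}\le C\epsilon$.

By (9) and $O_\tau Y_0=Y_\tau$, the Fourier transform of $p_\tau O_\tau^\top\mu^\tau$ is $\mathsf b_\tau\phi_\tau$, where
$$\mathsf b_\tau=\sum_{q<k}(\mathrm i\beta)^q\Sigma^q\big(\delta(0)+\mathrm i\alpha\Sigma x\big)+(\mathrm i\beta)^kO_\tau^\top\Sigma^kH\big(\delta(\tau)+\mathrm i\alpha\Sigma x\big).$$
Since $\|x\|\asymp\sqrt d$, the multiplier $\mathsf b_\tau$ has size $1$. Its first sum is constant in $\tau$. Its last term has size $d^{-k/2}$, and differentiating $O_\tau$ or $\delta(\tau)$ gains a factor $d^{-1/2}$. Hence $\dot{\mathsf b}_\tau+\mathsf b_\tau\dot\phi_\tau/\phi_\tau$ has size $\epsilon$. By (10) and the quotient rule,
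$$\|\partial_\tau(O_\tau^\top\mu^\tau)\|_{L^2(p_\tau)}\le C\epsilon+\|\mu^\tau\|_{L^4(p_\tau)}\|\dot p_\tau/p_\tau\|_{L^4(p_\tau)}\le C\epsilon. \tag{12}$$
For a reference in $\mathcal U$, the same calculation applies with mean zero, the same $O_\tau$, and $\dot p_\tau=0$.

*All references.* Let $\mathcal L_\tau$ be the likelihood ratio of $\mathsf D$ under $\mathbb P^\tau$ relative to $\mathbb P^0$. The $N$ variables $\dot p_\tau/p_\tau$ are independent and centered under $\mathbb P^\tau$. Therefore
$$\mathbb E^0\sup_\tau|\mathcal L_\tau-1|\le\int_0^1\mathbb E^0|\dot{\mathcal L}_\tau|\,d\tau\le C\sqrt N\,\epsilon\to0.$$
This proves the total variation claim. It also shows that the event $\mathcal G=\{\inf_\tau\mathcal L_\tau\ge\frac12\}$ has probability tending to one. Finally, (12) gives
$$\mathbb E^0\Big[\mathbf 1_{\mathcal G}\sum_j\|O^\top\mu_j^1-\mu_j^0\|^2\Big]\le2\int_0^1\sum_j\mathbb E^\tau\|\partial_\tau(O_\tau^\top\mu_j^\tau)\|^2d\tau\le CN\epsilon^2\to0.\qquad\square$$

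### A.3 Conditional Laws of Pairwise Statistics

For a symmetric matrix $Q$ with zero diagonal, write $T_Q=\sum_{i,j}Q_{ij}r_i^\top r_j$. Let $\|Q\|$ denote its Frobenius norm.

**Lemma 2.** *Let $Z$ be a vector of fixed length whose coordinates have the form $Q_0(\mathsf D)+T_{Q(\mathsf D)}$. For every fixed semialgebraic set $\mathcal E$,*
$$\mathbb P^1(Z\in\mathcal E)-\mathbb P^0(Z\in\mathcal E)\to0,$$
*uniformly over the coefficient functions.*

*Proof.* Fix $\tau\in\{0,1\}$. Given $\mathsf D$, the references are independent. Decompose
$$r_j=\mu_j^\tau+\tilde y_j+r_j^\circ,\qquad \tilde y_j\in F\cap x^\perp,\quad r_j^\circ\in F^\perp,$$
where $\tilde y_j$ is conditionally centered. Let $\Pi$ project onto $F\cap x^\perp$. Let $\Lambda$ be the covariance of $y$ given $A$ alone. It does not depend on $\tau$, and its eigenvalues on $F\cap x^\perp$ lie in $[\min_a\sigma_a,\max_a\sigma_a]$.

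*One reference.* Let $f$ be the density of $\Gamma=\sum_a\sigma_aG_a$. Relative to the Gaussian law of $y$ given $A$, its law given $(A,B)$ has density proportional to $f(B-\|y\|^2/2)$.

The Gaussian transportation and logarithmic Sobolev inequalities bound the squared Wasserstein distance by $\|\Lambda\|_{\rm op}^2$ times the relative Fisher information (see Otto and Villani, 2000). Centering both laws does not increase that distance. Hence
$$W_2^2\big(\operatorname{Law}(\tilde y\mid A,B),\mathcal N(0,\Lambda)\big)\le C\,\mathbb E^\tau\big[\|y\|^2(f'/f)^2(\Gamma)\mid A,B\big].$$
We have $(f'/f)(\Gamma)=\sigma_1^{-1}\mathbb E[(f_{m_1}'/f_{m_1})(G_1)\mid\Gamma]$. By (11), the right side above is thus $O(1/d)$ in $L^{k+2}$. Markov's inequality and a union bound show that its maximum over all references is $o_P(1)$.

Combine this with Lemma 1 and chi-square concentration. We obtain sets of *good* values of $\mathsf D$, with probability tending to one under both laws, on which the following hold uniformly for $\tau=0,1$:

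1. All the Wasserstein distances above are $o(1)$.
2. With conditional probability $1-o(1)$, every $\|r_{j,a}^\circ\|^2/(\sigma_ad_a)$ is within $d^{-1/4}$ of one.
3. The vectors $\epsilon_j=O^\top\mu_j^1-\mu_j^0$ satisfy $\sum_j\|\epsilon_j\|^2=o(1)$.

*A conditional central limit theorem.* Fix any sequence of good values and any sequence $Q\ne0$. Define
$$a_j^\tau=\Pi\sum_iQ_{ij}\mu_i^\tau,\qquad \overline T_Q^{\,\tau}=\sum_{i,j}Q_{ij}(\mu_i^\tau)^\top\mu_j^\tau,$$
$$\varsigma_\tau^2(Q)=4\sum_j(a_j^\tau)^\top\Lambda a_j^\tau+2\|Q\|^2\sum_a\sigma_a^2(d_a-2).$$
Then
$$T_Q-\overline T_Q^{\,\tau}=2\sum_j(a_j^\tau)^\top\tilde y_j+\sum_{i,j}Q_{ij}\tilde y_i^\top\tilde y_j+\sum_{i,j}Q_{ij}(r_i^\circ)^\top r_j^\circ .$$

In the first sum, couple each $\tilde y_j$ independently to an $\mathcal N(0,\Lambda)$ vector. The coupling errors are centered, so property 1 makes the total error $o(\varsigma_\tau)$ in $L^2$. The second sum has second moment $O(\|Q\|^2)=o(\varsigma_\tau^2)$.

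In the third sum, the directions of the vectors $r^\circ_{j,a}$ are independent and uniform, and they are independent of all radii and $F$-components. Their inner products are uncorrelated across distinct pairs and blocks, with variance $1/(d_a-2)$. Replace the radii by fresh copies from their unconditional laws. On the event in property 2, this changes the sum by $o(\sqrt d\,\|Q\|)$ in $L^2$.

The new sum is independent of $\mathsf D$ and of the first sum. Summing over coordinates expresses it as $d-2\ell$ independent centered Gaussian quadratic forms. Each has variance $2\sigma_a^2\|Q\|^2$ for its block $a$, and fourth moment $O(\|Q\|^4)$. Lyapunov's theorem applies, so conditionally on $\mathsf D$,
$$(T_Q-\overline T_Q^{\,\tau})/\varsigma_\tau(Q)\Rightarrow\mathcal N(0,1). \tag{13}$$

*Comparing the two laws.* Since $Ox=x$ and $x^\top\mu_j^\tau=A_j$, each $\epsilon_j$ lies in $F\cap x^\perp$. Orthogonality of $O$ and property 3 give
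$$\overline T_Q^{\,1}-\overline T_Q^{\,0}=2\sum_j(a_j^0)^\top\epsilon_j+\sum_{i,j}Q_{ij}\epsilon_i^\top\epsilon_j=o(\varsigma_0).$$
Also $a_j^1=O(a_j^0+\sum_iQ_{ij}\epsilon_i)$ and $\|O-\mathrm{Id}\|\to0$, so $\varsigma_1/\varsigma_0\to1$. Thus (13) holds under both laws with the common normalization $\overline T_Q^{\,0}$ and $\varsigma_0(Q)$.

The map $Q\mapsto\varsigma_0^2(Q)$ is a positive definite quadratic form. Choose an orthonormal basis, for this form, of the span of the matrices occurring in $Z$. Pass to a subsequence on which the span has constant dimension. By the Cramér–Wold theorem, the centered statistics of this basis converge jointly to a standard Gaussian vector under both laws. Moreover, $Z$ is the same affine function of these statistics under both laws.

Membership of $Z$ in $\mathcal E$ is therefore determined by the signs of finitely many polynomials of bounded degree in these statistics. Along a further subsequence, each polynomial is identically zero or converges, after positive rescaling, to a nonzero polynomial. The zero set of a nonzero polynomial has Gaussian measure zero. The two conditional probabilities thus have the same limit.

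The sequences were arbitrary, so their difference tends to zero uniformly over good values and coefficient functions. Averaging over $\mathsf D$ and using Lemma 1 completes the proof. $\square$

### A.4 Proof of Theorem 1

*Changing one observation.* Fix $n$. Take $2n$ independent observations, each with mean $\delta$ or $\delta-e$ and with its own auxiliary draws. They share the same references. Collect their increments in $Z\in\mathbb R^{2nL}$. We claim that, for fixed semialgebraic $\mathcal E$, changing the mean of one observation $X$ from $\delta$ to $\delta-e$ changes $\mathbb P(Z\in\mathcal E)$ by $o(1)$. This probability includes the randomness of $\mathcal R$.

Let $S_a$ be the span of the $E_a$-components of all the other observations and all the noise draws. Put $S=\bigoplus_aS_a$, so that $\dim S_a\le2n(M+1)=o(d)$.

If the other observations were centered, $S_a$ would be a uniformly random subspace of $E_a$. The projection of $\delta$ on $S$ would then be $o_P(1)$. Their actual joint law has a density that is bounded in $L^2$ relative to the centered law, so the same conclusion holds.

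Let $\delta^\perp$ be the projection of $\delta$ on $S^\perp$, and put
$$\tilde e=\sum_a\eta_a\delta_a^\perp/\|\delta_a^\perp\|^2 .$$
Then $\|\tilde e-e\|=o_P(1)$. We may therefore replace the mean $\delta-e$ of $X$ by $\delta-\tilde e$ at total variation cost $o(1)$.

Condition on the other observations, all auxiliary draws, and the $S$-components of $X$ and of the references. These variables have the same law in both experiments. Since $S$ is $\Sigma$-invariant, the $S^\perp$-components remain independent Gaussians.

Let $x$ and $x'$ be the $S^\perp$-components of $X$ in the two experiments. Couple their coordinates along $\delta_a^\perp$ so that
$$(x_a')^\top\delta_a^\perp=x_a^\top\delta_a^\perp-\eta_a .$$
The rest of each squared block norm is a scaled chi-square variable with order $d$ degrees of freedom. By (11), shifting it by $t$ costs $O(|t|/\sqrt d)$ in total variation. With probability $1-o(1)$, we can thus also arrange that $\|x'_a\|=\|x_a\|$ for all $a$ and that (8) holds for $(x,\delta^\perp)$.

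On this event, a block rotation of $S^\perp$ maps $(x',\delta^\perp)$ to $(x,\delta^\perp(1))$. Every profile is determined by the conditioned variables, $\|x\|$, and the data $\mathsf D$ formed in $S^\perp$. Every $\|r_i-r_j\|^2$ is a function of these quantities minus twice an inner product in $S^\perp$. By (3), $Z$ has the form in Lemma 2, and the two experiments are $\mathbb P^0$ and $\mathbb P^1$. That lemma proves the claim.

*Conditioning on the references.* Let $D(\mathcal R)$ be the supremum, over half-spaces of $\mathbb R^L$, of the absolute difference between the conditional probabilities that $z$ lies in the half-space under means $\delta$ and $\delta-e$. Let $\widehat D$ be the same distance between the empirical measures of the first $n$ and the last $n$ increment vectors. It takes finitely many values, and its level sets are semialgebraic by the Tarski–Seidenberg theorem.

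If the two halves have means $\delta$ and $\delta-e$, Jensen's inequality gives $\mathbb E\widehat D\ge\mathbb ED(\mathcal R)$. If both have mean $\delta$, the Vapnik–Chervonenkis inequality for half-spaces gives $\mathbb E\widehat D\le C\sqrt{L/n}$. Applying the claim $n$ times yields
$$\limsup_{d\to\infty}\mathbb ED(\mathcal R)\le C\sqrt{L/n}.$$
Since $n$ is arbitrary, $D(\mathcal R)=o_P(1)$.

*The rate.* Let $\zeta=\lambda\varphi(c^\top z)+b$ satisfy $\mathbb E_\infty e^\zeta\le1$. Its nontrivial superlevel sets are half-spaces in $z$. Recall that $\delta-e=\Sigma w_{2k}$ and note that $\mathbb E_\infty e^{[\zeta]_K}\le1+e^{-K}$. By (6), (5) and (1),
$$\begin{aligned}\mathbb E_1\zeta&\le\mathbb E_{[\delta-e]}[\zeta]_K+2K\,D(\mathcal R)+e^{I-K/2}\\&\le I_{2k}+e^{-K}+2K\,D(\mathcal R)+e^{I-K/2}.\end{aligned}$$
The bound is uniform in $c,\varphi,\lambda,b$. Let $d\to\infty$ and then $K\to\infty$. $\square$

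### A.5 Proof of Theorem 2

*Score errors.* Condition on $X=x$ with $\|x\|\le C\sqrt d$. This event has probability tending to one in both regimes.

For a reference $r\sim\mathcal N(\theta,\Sigma)$ with $\theta\in\{0,\delta\}$, put $Y=r-x$ and $H_s=(\mathrm{Id}+s\Sigma)^{-1}$. Tilting the law of $Y$ by $e^{-s\|Y\|^2/2}$ gives $\mathcal N(H_s(\theta-x),H_s\Sigma)$. Hence $\psi(s)=\log\mathbb Ee^{-s\|Y\|^2/2}$ satisfies $0\le\psi''\le Cd$ for $s\ge0$. For $s=O(d^{-1/2})$, the density $\mathcal L$ of the tilt therefore obeys
$$\log\mathbb E\mathcal L^3=\psi(3s)-3\psi(s)=O(1).$$

Let $f$ be centered under the tilted law. We have
$$\sum_j\omega_jf(Y_j)=\frac{\sum_j\mathcal L_jf(Y_j)}{\sum_j\mathcal L_j},\qquad \mathbb E[\mathcal L^2\|f\|^2]\le(\mathbb E\mathcal L^3)^{1/2}\big(\mathbb E[\mathcal L\|f\|^4]\big)^{1/2}.$$
By Chebyshev's inequality, the weighted average is $O_P(N^{-1/2})$ times the tilted $L^4$ norm of $f$. In particular, $\xi=m_{\mathcal A}(s)-H_s(\theta-x)$ satisfies
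$$\|\xi\|=O_P(\sqrt{d/N}),\qquad v^\top\xi=O_P(\|v\|/\sqrt N) \tag{14}$$
for every $v$ that is independent of $\mathcal A$ given $x$.

*Extrapolation.* For a polynomial $\pi$ of degree $q$, the Vandermonde system in Section 2.3 gives $c_i=O(d^{q/2})$. Taylor expansion then gives
$$\sum_ic_iH_{s_i}=\pi(\Sigma)+O(d^{-1/2})$$
in operator norm, with a deterministic remainder.

Write a term of (4) as $\widehat a^\top\widehat b$, and let $a,b$ be the versions with $\xi=0$. Then $\|a\|=O(1)$ and $\|b\|=O(\sqrt d)$. The weights in $\widehat a$ are $O(d^{(k-1)/2})$. By (14), both $\|\widehat a-a\|$ and $(\widehat a-a)^\top b$ are $O_P(\sqrt{d^k/N})$.

The weights in $\widehat b$ are $O(d^{k/2})$, and $\widehat a$ is independent of $\mathcal U''$ given $x$. Hence $\widehat a^\top(\widehat b-b)=O_P(\sqrt{d^k/N})$ as well. The two products $a^\top b$ sum to $\tilde w^\top X$, where $\tilde w$ is deterministic and $\|\tilde w-w\|\to0$. In both regimes, therefore,
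$$z^\pi=w^\top X+o_P(1).$$

*Calibration.* For fixed $K$, bounded convergence and Markov's inequality give
$$\begin{aligned}\mathcal I([z^\pi]_K)&\ge\mathbb E_1[z^\pi]_K-\log\mathbb E_\infty e^{[z^\pi]_K}\\&=\mathbb E_1[w^\top X]_K-\log\mathbb E_\infty e^{[w^\top X]_K}+o_P(1).\end{aligned}$$
The laws of $w^\top X$ do not depend on $d$. As $K\to\infty$, the main term tends to $w^\top\delta-\frac12w^\top\Sigma w$. A diagonal choice of $K$ proves the first assertion.

*Hyvärinen scores.* Formula (2) is equivalent to
$$s^{-2}(S_H+ds)=\sum_j\omega_j\|Y_j\|^2-\tfrac12\|m_{\mathcal A}(s)\|^2 .$$
Apply (14), and apply the weighted-average bound to the centered version of $\|Y\|^2$. The right side becomes $\frac12\|H_s(\theta-x)\|^2+\operatorname{tr}(H_s\Sigma)+O_P(\sqrt{d/N})$. Hence
$$s^{-2}\big(S_H(X;\widehat p_{\mathcal U,h})-S_H(X;\widehat p_{\mathcal V,h})\big)=\delta^\top H_s^2(X-\delta/2)+O_P(\sqrt{d/N}).$$
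Combine these quantities at $s_1,\dots,s_k$ with weights solving $\sum_ic_i(j+1)(-s_i)^j=\pi^{(j)}$ for $j<k$. The weights are $O(d^{(k-1)/2})$, so the result is $w^\top(X-\delta/2)+o_P(1)$. The calibration argument applies as before. $\square$

### A.6 Proof of Corollary 1

Put $\nu_a=\|\delta_a\|^2/(2I\sigma_a)$, so that $\sum_a\nu_a=1$. For $w=\pi(\Sigma)\delta$ and $\rho(\sigma)=1-\sigma\pi(\sigma)$,
$$w^\top\delta-\tfrac12w^\top\Sigma w=I\Big(1-\sum_a\nu_a\rho(\sigma_a)^2\Big).$$

The case $n=0$ is trivial. For $n\ge1$, let $\rho_n$ be the degree-$n$ Chebyshev polynomial of the interval, normalized by $\rho_n(0)=1$. Its maximum modulus on the interval is
$$t_n=1\Big/\cosh\Big(n\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big).$$
This single polynomial gives efficiency at least $1-t_n^2=e_n(\kappa)$ in every model.

For equality, let the $\sigma_a$ be its $n+1$ extremal points, with Lagrange basis $l_a$. Both $l_a(0)$ and $\rho_n(\sigma_a)$ alternate in sign, so
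$$1=\sum_al_a(0)\rho_n(\sigma_a)=t_n\sum_a|l_a(0)|.$$
Choose $\delta$ so that $\nu_a=t_n|l_a(0)|$. Every $\rho$ of degree at most $n$ with $\rho(0)=1$ then satisfies
$$t_n\le\sum_a\nu_a|\rho(\sigma_a)|\le\Big(\sum_a\nu_a\rho(\sigma_a)^2\Big)^{1/2}.$$
Thus $I_n/I=e_n(\kappa)$ in this model.

Finally, $k_\star$ is the least $k$ with $e_{2k}(\kappa)\ge\varrho$. Apply Theorem 2 with $k=k_\star$ and Theorem 1 with $k=k_\star-1$. $\square$

### A.7 Proof of Theorem 3

*Reduction to a density ratio.* By conditional Jensen's inequality, $\mathcal I(z)\le\mathcal I(g)$. The heat equation gives
$$\partial_h\,\mathbb E_W\log\widehat p_{\mathcal A,h}(x+\sqrt{2h}\,W)=2\,\mathbb E_WS_H(x+\sqrt{2h}\,W;\widehat p_{\mathcal A,h}).$$
This is a form of the pointwise identity of Kong et al. (2023). For fixed $x$ and $\mathcal R$, the expected log-ratio of the two mixtures tends to zero as $h\to\infty$. Therefore
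$$g(x)=\mathbb E_W\log\frac{\widehat p_{\mathcal V,\varepsilon}}{\widehat p_{\mathcal U,\varepsilon}}(x+tW),\qquad t=\sqrt{2\varepsilon}.$$
The argument below also allows $t=0$, which is the kernel-density increment.

Define the convex functions
$$G(y)=2\varepsilon\log\sum_j\exp\frac{u_j^\top y-\|u_j\|^2/2}{2\varepsilon},\qquad \Phi(\theta)=\mathbb E_YG(\theta+Y),$$
where $Y\sim\mathcal N(0,\Sigma+t^2\mathrm{Id})$. Define an independent copy $\widetilde\Phi$ from the points $v_j-\delta$. Then
$$\Psi(\theta):=\mathbb E_{[\theta]}[2\varepsilon g]=\delta^\top\theta-\tfrac12\|\delta\|^2+\widetilde\Phi(\theta-\delta)-\Phi(\theta). \tag{15}$$

*Curvature.* Put $m=\nabla\Phi(0)$ and $\widetilde m=\nabla\widetilde\Phi(0)$. Their laws are invariant under block rotations, so they have mean zero.

The gradient of $G$ is a convex combination of the $u_j$. For a unit vector $v$, we have $\mathbb E\max_j|v^\top u_j|\le C\sqrt{\log2N}$. Hence $\mathbb E_{\mathcal U}G$ is $C\sqrt{\log2N}$-Lipschitz. It depends only on the norms $\|y_a\|$. For bounded deterministic $\theta$, uniformly in $t$,
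$$\mathbb E\big|\|\theta_a+Y_a\|-\|Y_a\|\big|\le\mathbb E\frac{\|\theta_a\|^2+2|\theta_a^\top Y_a|}{\|Y_a\|}=O(d^{-1/2}).$$
The nonnegative variable $\Phi(\theta)-\Phi(0)-m^\top\theta$ thus has expectation $O(\sqrt{\log(2N)/d})$. It follows that
$$\Phi(\theta)=\Phi(0)+m^\top\theta+o_P(1), \tag{16}$$
and the same holds for $\widetilde\Phi$.

*The random linear terms.* Consider any $\zeta=2\varepsilon\lambda g+b$ with $\lambda\ge0$, $\mathbb E_\infty e^\zeta\le1$ and $\mathbb E_1\zeta\ge0$. All bounds below are uniform over such $(\lambda,b)$.

By (6), $\|\zeta\|_{L^1(P_1)}\le C$. Since $\log N=o(d)$, with probability tending to one all references have norm at most $C\sqrt d$. On this event, $2\varepsilon g$ is $C\sqrt d$-Lipschitz. The Gaussian Poincaré inequality gives $\|\zeta\|_{L^2(P_1)}\le C(1+\lambda\sqrt d)$. Interpolating between the two bounds,
$$\|\zeta\|_{L^{4/3}(P_1)}\le C(1+\lambda\sqrt d)^{1/2}.$$
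Now $\lambda\nabla\Psi(\theta)=\mathbb E_{[\theta]}[\zeta\,\Sigma^{-1}(X-\theta)]$. Change measure to $P_1$ and apply Hölder's inequality in each unit direction to obtain
$$\lambda\|\nabla\Psi(0)\|+\lambda\|\nabla\Psi(\delta)\|\le C(1+\lambda\sqrt d)^{1/2}.$$

Invariance under block rotations implies $|v^\top m|=O_P(d^{-1/2})\|v\|\|m\|$ for every $v$ independent of $\mathcal U$. By (15), $\nabla\Psi(0)=v-m$ with $v=\delta+\nabla\widetilde\Phi(-\delta)$, which is independent of $\mathcal U$. Hence $\|m\|\le2\|\nabla\Psi(0)\|$ with probability tending to one. In the same way, $\|\widetilde m\|\le2\|\nabla\Psi(\delta)\|$. For bounded deterministic $\theta$, we conclude that
$$\lambda\big(|m^\top\theta|+|\widetilde m^\top\theta|\big)=O_P(d^{-1/2})(1+\lambda\sqrt d)^{1/2}=(1+\lambda)\,o_P(1).$$

*The rate.* Combine this estimate with (15), (16) and (5). For each bounded deterministic $\theta$,
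$$\mathbb E_1\zeta+\lambda\,\delta^\top(\theta-\delta)\le\tfrac12\theta^\top\Sigma^{-1}\theta+(1+\lambda)\,o_P(1).$$
Taking $\theta=2\delta$ shows that $\lambda=O_P(1)$, uniformly. Now take $\theta=\Sigma w_1$. By (1), $\delta^\top(\theta-\delta)=0$ and $\frac12\theta^\top\Sigma^{-1}\theta=I_1$. Therefore $\mathbb E_1\zeta\le I_1+o_P(1)$. $\square$
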